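# Unsupervised Recalibration on Overlapping Subpopulations

Claude

*Autonomous unpublished manuscript*

## Abstract

Local unsupervised recalibration (URC) adapts a classifier to the levels of one categorical attribute without labels, provided that its behaviour on each class is the same at every level. We ask how far this can be pushed when there are $m$ attributes and the proviso is known only for intersections of at most $r$ of them. We consider binary labels, a calibrated classifier with finitely many values and unlimited unlabeled data. Rules may be randomized, but must be calibrated under every labeling compatible with what is known.

Suppose that the field distribution has full support, that any $r$ attributes are independent given the label, and that each separates the classes by a Bhattacharyya angle $\theta\le\pi/(2r)$. Then no such rule brings the Brier score below $\cos^2(r\theta)$ times its original value. We construct a rule that attains this bound as $\theta\to0$ and $m/r^2\to\infty$, for identically distributed attributes with level probabilities bounded below. Intersections of order about $1/\theta$ then suffice for a constant-factor improvement, whereas URC on an intersection needs order $1/\theta^2$.

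For conditionally independent symmetric binary attributes of strength $m^{-1/2}$, we also allow a calibration error $\varepsilon$. The best improvement is then $\min\{1,\ r^2/\min(m,\log(1/\varepsilon))\}$, up to constants depending on the classifier.

## 1 Introduction

Field data often carry attributes that a deployed classifier never saw, such as a site, a season or a device. An analyst who wants to use them without collecting labels is in one of two situations:

1. There is **one attribute**. Its levels split the field into disjoint subpopulations. The local URC of Ziegler and Czyż (2019) recovers the prevalence in each and corrects the predictions. The result is calibrated if a consistency assumption holds: given the label, the classifier's output has the same law in every subpopulation as in development.
2. There are **several attributes**, and their subpopulations overlap. One can run URC on their common intersections, but this assumes consistency on every one of those intersections.

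The second assumption is much stronger than consistency for each attribute separately. This article studies the range between the two.

### 1.1 Learning from several attributes

Suppose that consistency is assumed for intersections of at most $r$ attributes. Call a rule *certified* if this assumption and the unlabeled data together imply that it is calibrated. The obvious certified rule picks $r$ attributes and runs URC on their intersections. We determine how far it can be improved.

- For $r=1$ and a field distribution of full support, the best certified rule picks one attribute for each value of the classifier (Proposition 7).
- Under full support and conditional independence, the separating angles of $r$ attributes can at most be *added* (Theorem 10). For weak attributes, URC on an intersection adds them only in quadrature.
- Addition is asymptotically attainable for many weak, identically distributed attributes without rare levels (Theorem 12). The method is to run URC on a synthetic attribute that depends on all $m$ real ones. In this sense, consistency of order $r$ is worth $r^2$ attributes.
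- In a symmetric binary model, the quadratic law persists under approximate calibration, and we find the dependence on the tolerance up to constants (Theorem 13).

### 1.2 Relationship to existing techniques

Quantification methods treat one field population at a time (Saerens et al., 2002; Lipton et al., 2018; Garg et al., 2020; Ziegler and Czyż, 2023). Multicalibration treats overlapping groups, but uses labels (Hébert-Johnson et al., 2018). Futami and Ishida (2026) replace labels by weak supervision, under mixture assumptions on the whole feature vector, which is analogous to $r=m$. Consistency is a form of equalized odds (Hardt et al., 2016), and Kearns et al. (2018) showed that such conditions can hold for each attribute and fail on intersections.

Ranjan and Gneiting (2010) proved that nontrivial averages of distinct calibrated forecasts are uncalibrated. Following a single source is optimal in certain decision problems with unknown correlations (de Oliveira et al., 2021; Arieli et al., 2023). These are the closest precedents for Proposition 7. Our analyst knows more, since unlabeled data reveal the joint law of all sources.

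Several of our tools come from complexity theory. Lemma 5 is a weighted form of the duality between bounded indistinguishability and approximate degree (Bogdanov et al., 2016). Chebyshev polynomials of an average are standard extremal examples (Filmus et al., 2016). The addition of angles is familiar from amplitude amplification and its optimality (Brassard et al., 2002; Zalka, 1999).

That degree $O(1/\theta)$ suffices to distinguish two distributions is implicit in Belovs (2019) combined with Beals et al. (2001). To our knowledge, the connection to recalibration, the sharp bound $\cos^2(r\theta)$ for general outputs and attribute levels, and the tradeoff with calibration error are new.

## 2 Outline

In §3 we characterize certified rules and derive two obstructions that need no independence. In §4 we prove the lower bound and give the matching construction, Algorithm 1. Approximate calibration is treated in §5. In §6 we list the situations to which the results should not be applied.

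## 3 Certified recalibration

Let $Y\in\{0,1\}$ be the **label** and $C$ the output of the **classifier**. Let $S=(S_1,\dots,S_m)$ be the **attributes**, each with finitely many levels and at least two. Write $P$ for the field law of $(Y,C,S)$, $P_{\rm dev}$ for the development law, and $S_J=(S_j)_{j\in J}$.

We assume that global recalibration has been done, so that $C=P(Y=1\mid C)$. We also assume that $C$ is nonconstant and takes finitely many values, all in $(0,1)$. We say that $P$ has **full support** if every triple $(y,c,s)$ has positive probability.

### 3.1 Consistency assumption

Fix $1\le r\le m$. Throughout, $P$ satisfies the following.

**Axiom 1 (Consistency of order $r$).** For all $J$ with $|J|\le r$ and all $y,c,a$,
$$P(Y=y,\,C=c,\,S_J=a)=P_{\rm dev}(C=c\mid Y=y)\,P(Y=y,\,S_J=a).$$

For $m=r=1$ this is the assumption behind local URC.

**Example 2 (Ornithologist's classifier).** A classifier detects owl calls in recordings, each tagged with many features of its location. The vendor has audited it on every combination of three tags and found the same class-conditional behaviour. This supports Axiom 1 with $r=3$. It does not establish the axiom for combinations of ten tags.

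**Definition 3.** A **completion** is a law $P'$ of $(Y,C,S)$ that satisfies Axiom 1 and has the same $(C,S)$-marginal as $P$. A **rule** draws a prediction $F\in[0,1]$ from a distribution that depends on $(C,S)$. It is **$\varepsilon$-certified** if
$$\mathbb E'\,\big|\mathbb E'[Y\mid F]-F\big|\le\varepsilon\qquad\text{for every completion }P',$$
and **certified** if this holds with $\varepsilon=0$. Its Brier score is ${\rm Br}(F)=\mathbb E(Y-F)^2$, computed under $P$. The infimum over $\varepsilon$-certified rules is ${\rm Br}^*_r(\varepsilon)$.

No amount of unlabeled data distinguishes two completions. Our lower bounds let the rule be chosen with full knowledge of $P$. Our constructions use only quantities on which all completions agree.

### 3.2 From certification to low degree

Let $V_r$ be the linear span of the functions of $s$ that depend on at most $r$ coordinates. A **synthetic attribute** is a finitely valued variable $B$, drawn given $(C,S)=(c,s)$ with probabilities $\phi_t(c,s)$, such that $\phi_t(c,\cdot)\in V_r$ for all $t$ and $c$.

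**Lemma 4.** *A law with the same $(C,S)$-marginal as $P$ is a completion if and only if it has the same $(Y,C,S_J)$-marginals as $P$ for all $|J|\le r$. Consequently, for every synthetic attribute $B$, the rule $F=P(Y=1\mid C,B)$ is certified and has the same Brier score in all completions.*

*Proof.* In a completion,
$$P(C=\cdot\,,\ S_J=a)=\sum_y P_{\rm dev}(C=\cdot\mid Y=y)\,P'(Y=y,\ S_J=a).$$
The two class-conditional laws of $C$ differ, because $C$ is calibrated and nonconstant. They are therefore linearly independent, and the equation determines $P'(Y=y,S_J=a)$. Axiom 1 then determines the $(Y,C,S_J)$-marginal. The converse holds because the axiom involves only these marginals.

Since $\phi_t(c,\cdot)\in V_r$, the sum $\sum_sP'(y,c,s)\phi_t(c,s)$ depends only on those marginals. Thus $(Y,C,B)$ has the same law in all completions. ∎

If the $\phi_t$ do not depend on $c$, then $B$ itself satisfies the consistency assumption, by linearity. The rule of Lemma 4 is then just local URC on $B$. In general it amounts to one run of local URC for each value of $c$.

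For the converse, given a rule and a Borel set $T$, write $\phi_T(c,s)$ for the probability that $F\in T$ on input $(c,s)$.

**Lemma 5.** *If the rule is $\varepsilon$-certified, then for all $c$ and $T$ there is $q\in V_r$ with*
$$\sum_s \min_yP(y,c,s)\,\big|\phi_T(c,s)-q(s)\big|\le\varepsilon .$$
*In particular, if $\varepsilon=0$ and $P$ has full support, then $\phi_T(c,\cdot)\in V_r$.*

*Proof.* By linear programming duality, the minimum over $q$ of the left side equals the maximum of $\sum_s\nu(s)\phi_T(c,s)$ over all $\nu$ that are orthogonal to $V_r$ and satisfy $|\nu(s)|\le\min_yP(y,c,s)$. For such a $\nu$, put
$$P^\pm(y,c,s)=P(y,c,s)\pm(2y-1)\nu(s),$$
leaving $P$ unchanged at the other values of $C$. Both laws are completions by Lemma 4. The two numbers $\mathbb E^\pm[(Y-F)\mathbf 1_{F\in T}]$ therefore lie in $[-\varepsilon,\varepsilon]$. Their difference is $2\sum_s\nu(s)\phi_T(c,s)$. ∎

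Split $[0,1]$ into $N$ equal intervals and round $F$ to the midpoint of its interval. This changes $(Y-F)^2$ by at most $1/N$. Under full support, a rounded certified rule is a synthetic attribute by Lemma 5. Letting $N\to\infty$ and using Lemma 4 gives
$${\rm Br}_r^*(0)=\inf_{B\text{ synthetic}}\ \mathbb E\,{\rm Var}(Y\mid C,B).\tag{1}$$

### 3.3 Two obstructions

With one attribute, local URC is calibrated *within* each subpopulation on which consistency is assumed. This guarantee cannot be kept once subpopulations overlap, which is why Definition 3 asks only for overall calibration.

**Proposition 6.** *Let $P$ have full support and let $r<m$. Suppose that a rule satisfies $\mathbb E'[Y\mid F,S_J]=F$ for every completion and every $J$ with $|J|=r$. Then the rule ignores $S$, and every such $S_J$ is independent of $Y$.*

*Proof.* The proof of Lemma 5, applied to the event $\{F\in T,\ S_J=a\}$, gives $\phi_T(c,\cdot)\mathbf 1_{s_J=a}\in V_r$.

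Let $s$ and $s'$ differ only in coordinate $i$. Choose $J$ of size $r$ with $i\notin J$, put $a=s_J$, and pick a second level for each $j\in J$. These choices span a cube of $2^{r+1}$ points. The alternating sum over this cube annihilates $V_r$. Applied to $\phi_T(c,\cdot)\mathbf 1_{s_J=a}$, it gives $\phi_T(c,s)=\phi_T(c,s')$. So the rule ignores $S$.

By Axiom 1, $F$ and $S_J$ are now independent given $Y$. The odds of $Y=1$ given $F$ and $S_J=a$ are thus the odds given $S_J=a$ times a likelihood ratio of $F$. This ratio is positive and finite by full support. The product does not depend on $a$, so neither does the first factor. ∎

**Proposition 7.** *If $P$ has full support and $r=1$, then*
$${\rm Br}_1^*(0)=\mathbb E\,\min_j\ \mathbb E\big[{\rm Var}(Y\mid C,S_j)\,\big|\,C\big].$$

*Proof.* Fix a synthetic attribute and a value $c$, and write $\phi_t(c,s)=\sum_j\psi_{t,j}(s_j)$. Nonnegativity on the product space gives $\sum_j\min\psi_{t,j}\ge0$. After moving constants between summands, we may assume that every $\psi_{t,j}\ge0$.

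Since $\sum_t\phi_t=1$, each function $\sum_t\psi_{t,j}$ is a constant $\lambda_j$, and $\sum_j\lambda_j=1$. So $B$ can be generated by choosing $j$ with probability $\lambda_j$ and then randomizing on the basis of $S_j$ alone. Revealing $j$ and $S_j$ cannot increase the expected conditional variance, and (1) gives the lower bound.

Reporting the best $S_j$ for each $c$ is a synthetic attribute, and it attains the bound. ∎

## 4 Certified recalibration for independent attributes

For probability vectors $p,q$, the **Bhattacharyya angle** $\angle(p,q)\in[0,\pi/2]$ is defined by $\cos\angle(p,q)=\sum_t\sqrt{p_tq_t}$. Let $\alpha_j^y$ be the law of $S_j$ given $Y=y$, and put $\theta_j=\angle(\alpha_j^0,\alpha_j^1)$.

In this section we assume that **any $r$ attributes are independent given $Y$**. By Lemma 4, this can be checked without field labels. Together with Axiom 1, it implies that for $\phi\in V_r$,
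$$\mathbb E[\phi(S)\mid Y=y,\,C=c]=\sum_s\phi(s)\prod_j\alpha_j^y(s_j).\tag{2}$$

### 4.1 Angles and the Brier score

Let $b_c(p,q)$ be the least Brier score when $Y=1$ has prior probability $c$ and one sees a signal with law $p$ under $Y=0$ and law $q$ under $Y=1$. The loss lies in $[0,1]$, so moving each of $p,q$ by at most $\delta$ in total variation changes $b_c$ by at most $\delta$.

**Lemma 8.** *We have $b_c(p,q)\ge c(1-c)\cos^2\angle(p,q)$. For all $c\in(0,1)$ and $\Theta\in[0,\pi/2]$ there is a phase $\omega$ such that*
$$p=(\cos^2\omega,\ \sin^2\omega),\qquad q=(\cos^2(\omega+\Theta),\ \sin^2(\omega+\Theta))$$
*satisfy $b_c(p,q)=c(1-c)\cos^2\Theta$.*

*Proof.* With $f$ the posterior probability,
$$b_c(p,q)=\mathbb E f(1-f)\ge\Big(\mathbb E\sqrt{f(1-f)}\Big)^2=c(1-c)\Big(\sum_t\sqrt{p_tq_t}\Big)^2 .$$
For $\Theta\in\{0,\pi/2\}$ take $\omega=0$. Otherwise the intermediate value theorem gives $\omega\in(0,\pi/2-\Theta)$ with $c\sin2(\omega+\Theta)=(1-c)\sin2\omega$. Then $\angle(p,q)=\Theta$ and the two posterior odds are reciprocal. So $f(1-f)$ is constant and equality holds. ∎

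This phase is that of Helstrom's (1976) optimal measurement.

Cosines of angles multiply over independent signals. Hence local URC on the intersections of a set $J$ of at most $r$ attributes has Brier score at least
$${\rm Br}(C)\prod_{j\in J}\cos^2\theta_j .\tag{3}$$

### 4.2 The lower bound

We use two classical facts (see Borwein and Erdélyi, 1995).

- *Fejér–Riesz:* a nonnegative trigonometric polynomial of degree at most $D$ equals $|A(e^{i\tau})|^2$ for a complex polynomial $A$ of degree at most $D$.
- *Bernstein:* a real trigonometric polynomial $g$ of degree at most $D$ satisfies $\|g'\|_\infty\le D\|g\|_\infty$.

**Lemma 9.** *Suppose that $p(\tau)$ is a finite probability vector for every real $\tau$, and that its entries are trigonometric polynomials of degree at most $D$. Then*
$$\angle\big(p(\tau_0),p(\tau_1)\big)\le D\,|\tau_1-\tau_0|/2 .$$

*Proof.* Write $p_t(\tau)=|A_t(e^{i\tau})|^2$ and $a(\tau)=\big(e^{-iD\tau/2}A_t(e^{i\tau})\big)_t$. This is a unit vector for every $\tau$. For any unit vector $v$, the function $\sigma\mapsto{\rm Re}\langle v,a(2\sigma)\rangle$ is a trigonometric polynomial of degree at most $D$, bounded by $1$. Bernstein's inequality gives $\|a'\|\le D/2$.

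The spherical distance from $a(\tau_0)$ to $a(\tau_1)$ is therefore at most $D|\tau_1-\tau_0|/2$. Its cosine is ${\rm Re}\langle a(\tau_0),a(\tau_1)\rangle$, which is at most $\sum_t\sqrt{p_t(\tau_0)p_t(\tau_1)}$. ∎

**Theorem 10.** *Let $P$ have full support, and let any $r$ attributes be independent given $Y$. Let $\Theta$ be the sum of the $r$ largest angles $\theta_j$. If $\Theta\le\pi/2$, then*
$${\rm Br}_r^*(0)\ \ge\ \cos^2\Theta\cdot{\rm Br}(C),$$
*however large $m$ is.*

*Proof.* Take square roots and squares of vectors entrywise. Choose orthonormal $u_j,v_j$ with
$$\sqrt{\alpha_j^0}=u_j,\qquad\sqrt{\alpha_j^1}=u_j\cos\theta_j+v_j\sin\theta_j .$$
Then $\alpha_j(x)=(u_j\cos x+v_j\sin x)^2$ is a probability vector for every real $x$. Its entries are linear combinations of $1$, $\cos2x$ and $\sin2x$.

Fix a synthetic attribute $B$, a value $c$ and a positive integer $K$. Put $k_j=\lfloor K\theta_j\rfloor$ and
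$$p_t(\tau)=\sum_s\phi_t(c,s)\prod_j\alpha_j(k_j\tau/2)(s_j).$$
The mean of a function of $s_J$ under this product law has degree at most $\sum_{j\in J}k_j$ in $\tau$. Hence every $p_t$ has degree at most $K\Theta$, and Lemma 9 gives $\angle(p(0),p(2/K))\le\Theta$.

By (2), $p(0)$ is the law of $B$ given $Y=0$ and $C=c$. As $K\to\infty$, $p(2/K)$ tends to its law given $Y=1$ and $C=c$. These two laws are thus at angle at most $\Theta$. Lemma 8 gives
$$\mathbb E[{\rm Var}(Y\mid C,B)\mid C=c]\ge c(1-c)\cos^2\Theta .$$
Average over $c$ and apply (1), noting that ${\rm Br}(C)=\mathbb E\,C(1-C)$. ∎

### 4.3 Attaining the bound

**Example 11 (Ornithologist's classifier, continued).** Let the tags be $\pm1$-valued and conditionally independent, with $\mathbb E[S_j\mid Y]=(2Y-1)\sin\theta$. Let $\bar S$ be their average, and draw $B=\pm1$ with mean $3\bar S-4\bar S^3$. This cubic is bounded by $1$ on $[-1,1]$, so $B$ is a synthetic attribute for $r=3$. As $m\to\infty$,
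$$\mathbb E[B\mid Y]\to(2Y-1)\sin3\theta .$$

Take $\sin\theta=0.1$ and consider recordings with $C=1/2$. URC on three real tags removes at most $3.0\%$ of their Brier score. URC on $B$ removes $\sin^23\theta\approx8.8\%$ in the limit. By the proof of Theorem 10, no synthetic attribute removes more.

In general, let all attributes have the same laws $\alpha^0,\alpha^1$ on $L$ levels, with $u,v,\theta$ as above. We want to multiply an angle between *square roots* of frequencies, using only a polynomial in the frequencies themselves. Random signs make this possible: they cancel all odd powers exactly, while being positive with high probability.

> **Algorithm 1: URC on a synthetic attribute**
>
> *Parameters:* an odd $\ell$ with $L\ell\le2r$, and $k=2r-L\ell$. For each $c$, let $\omega_c$ be the phase from Lemma 8 for $\Theta=k\theta/2$, and put
> $$W_c(z)={\rm Re}\big[e^{2i\omega_c}(u\cdot z+i\,v\cdot z)^k\big].$$
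> For each sample $(c,s)$:
> 1. Compute the frequency $\hat\alpha_a$ of each level $a$ among $s_1,\dots,s_m$, and put $\hat z=\sqrt{\hat\alpha}$.
> 2. Independently for each $a$, let $\sigma_a$ be the majority of $\ell$ independent $\pm1$ coins of mean $\hat z_a$.
> 3. Set $B=0$ with probability $\frac12\big(1+W_c(\sigma_1\hat z_1,\dots,\sigma_L\hat z_L)\big)$, and $B=1$ otherwise.
> 4. Output $P(Y=1\mid C=c,B)$.

Step 3 is valid because $|W_c|\le1$ on the unit sphere.

**Theorem 12.** *Let any $r$ attributes be independent given $Y$. Suppose that all have the same class-conditional laws on $L$ levels, with all probabilities at least $\eta>0$ and angle $0<\theta\le\pi/(2r)$. Then*
$${\rm Br}_r^*(0)\ \le\ \cos^2(r\theta)\,{\rm Br}(C)+\frac{L\theta}{2\eta}\log\frac5\theta+r\sqrt{\frac Lm}.$$

*Proof.* Let $\ell$ be the least odd integer that is at least $(4/\eta)\log(2/\theta)$. Since $\eta\le1/2$,
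$$\frac{L\ell\theta}8+\frac{L\theta}2\le\frac{L\theta}{2\eta}\Big(\log\frac2\theta+\frac34\Big)\le\frac{L\theta}{2\eta}\log\frac5\theta .\tag{4}$$
The function $\cos^2$ is $1$-Lipschitz, and ${\rm Br}(C)\le1/4$. If $L\ell>2r$, the score of the rule $F=C$ exceeds $\cos^2(r\theta){\rm Br}(C)$ by at most $r\theta/4\le L\ell\theta/8$, and we are done. Otherwise we use Algorithm 1.

*The rule is certified.* The mean of the majority of $\ell$ coins of mean $x$ is an odd polynomial $h(x)$ of degree at most $\ell$. The probability that $B=0$ is $\frac12(1+Q(\hat z))$, where
$$Q(z)=\sum_{\sigma\in\{\pm1\}^L}W_c(\sigma_1z_1,\dots,\sigma_Lz_L)\prod_a\frac{1+h(\sigma_az_a)}2 .$$
This polynomial has degree at most $k+L\ell=2r$ and is even in each coordinate. So $Q(\hat z)$ is a polynomial of degree at most $r$ in the frequencies $\hat\alpha_a=\frac1m\sum_j\mathbf 1_{s_j=a}$. It therefore lies in $V_r$, and Lemma 4 applies.

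*Its score is as claimed.* By (2), we may compute the law of $B$ given $Y=y$ and $C=c$ as if all attributes were independent with law $\alpha^y$. Hoeffding's inequality bounds the probability of $\sigma_a=-1$, given $\hat z$, by $e^{-\ell\hat\alpha_a/2}$. Since $\ell\le r\le m$,
$$\mathbb E e^{-\ell\hat\alpha_a/2}\le\exp\big(-m\eta(1-e^{-\ell/(2m)})\big)\le e^{-\eta\ell/4}\le\theta/2 .$$
Thus all signs are positive except with probability at most $L\theta/2$.

Put $z^y=\sqrt{\alpha^y}$. The function $W_c$ is $k$-Lipschitz on the unit ball, and
$$\mathbb E\|\hat z-z^y\|^2\le\sum_a\frac{\mathbb E(\hat\alpha_a-\alpha_a^y)^2}{\alpha_a^y}\le\frac Lm .$$
Moreover, $\frac12(1+W_c(z^y))=\cos^2(\omega_c+yk\theta/2)$. The two laws of $B$ are therefore within $L\theta/2+r\sqrt{L/m}$, in total variation, of the optimal pair in Lemma 8. Hence
$${\rm Br}(F)\le\cos^2(r\theta-L\ell\theta/2)\,{\rm Br}(C)+L\theta/2+r\sqrt{L/m}.$$
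The Lipschitz bound and (4) finish the proof. ∎

Fix $L$ and $\eta$, assume full support, and let $\theta\to0$ and $m/r^2\to\infty$, with $r\theta\le\pi/2$ tending to $\Theta$. For a fixed classifier, Theorems 10 and 12 give
$${\rm Br}_r^*(0)\,/\,{\rm Br}(C)\ \longrightarrow\ \cos^2\Theta .$$
In the same limit, the ratio for URC on any $r$ real attributes tends to $1$, by (3). At $\Theta=\pi/2$, the synthetic attribute removes the whole Brier score in the limit, while URC on an intersection removes none of it.

## 5 Extension to approximate calibration

Exact certification constrains a rule even on very unlikely inputs, so a positive tolerance can change the answer. We quantify this in a model where the attributes jointly carry a constant amount of information.

**Theorem 13.** *Let $m\ge2$ and let $C,S_1,\dots,S_m$ be independent given $Y$, with $S_j\in\{\pm1\}$ and $\mathbb E[S_j\mid Y]=(2Y-1)/\sqrt m$. Let $0\le\varepsilon\le1/e$ and $M=\min\{m,\log(1/\varepsilon)\}$, where $M=m$ for $\varepsilon=0$. Then, for all $1\le r\le m$,*
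$$K_1\min\Big\{1,\frac{r^2}M\Big\}\ \le\ {\rm Br}(C)-{\rm Br}_r^*(\varepsilon)\ \le\ K_2\min\Big\{1,\frac{r^2}M\Big\},$$
*where $K_1,K_2>0$ depend only on $\beta=\min_{y,c}P(Y=y,C=c)$.*

By (3), URC on an intersection gains at most $r/(4m)$ in this model.

The proof uses Bonami's inequality: a polynomial $q$ of degree at most $r$ on the uniform cube $\{\pm1\}^m$ satisfies $\|q\|_4\le3^{r/2}\|q\|_2$ (O'Donnell, 2014, Chapter 9).

*Proof of the upper bound.* Enlarging the tolerance if necessary, we take $\varepsilon=e^{-M}$. The gain is at most $1/4$, so we may assume that $r^2\le M$ and that $M$ exceeds a constant depending on $\beta$.

Let $\mu_x$ be the product law on the cube with coordinate means $x$, and write $\mu_xg$ for the mean of $g$. Norms refer to $\mu_0$. Put $\gamma=m^{-1/2}$ and $w=\min(\mu_\gamma,\mu_{-\gamma})/\mu_0$. Then
$$\mu_0(1/w)\le2(1-\gamma^2)^{-m}\le8 .$$

Take an $\varepsilon$-certified rule and round it to $N=\lceil M\rceil$ values. Fix $c$, and let $\phi_t(s)$ be the probability of the $t$-th value. Lemma 5 gives $q_t\in V_r$ such that $h_t=\phi_t-q_t$ satisfies $\mu_0(w|h_t|)\le\varepsilon/\beta$. By Cauchy–Schwarz,
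$$\|h_t\|_{1/2}\le8\varepsilon/\beta\le1,\qquad\text{and hence}\qquad\|q_t\|_{1/2}\le4 .$$

Hölder's inequality gives $\|g\|_2\le\|g\|_{1/2}^{1/7}\|g\|_4^{6/7}$ for every $g$. Applied to $q_t$ and combined with Bonami's inequality, it yields $\|q_t\|_4\le4\cdot3^{7r/2}$. Thus $\|h_t\|_4\le5\cdot3^{7r/2}$, and applying it to $h_t$ gives
$$\|h_t\|_2\le5\cdot27^r(8/\beta)^{1/7}e^{-M/7}.$$

Put $\rho=\sqrt{M/(7m)}$. For $|x|\le\rho$ we have $\|\mu_x/\mu_0\|_2=(1+x^2)^{m/2}\le e^{M/14}$. Since $r\le\sqrt M$ and $M$ is large,
$$|\mu_xh_t|\le5\cdot27^r(8/\beta)^{1/7}e^{-M/14}\le N^{-2}.$$

Define polynomials of degree at most $r$ by
$$\tilde p_t(x)=\frac{\mu_xq_t+N^{-2}}{1+2/N}\quad(1\le t\le N),\qquad\tilde p_0=1-\sum_{t\ge1}\tilde p_t .$$
On $[-\rho,\rho]$ they form a probability vector, and $\tilde p_t(x)\ge\mu_x\phi_t/(1+2/N)$ for $t\ge1$. This vector is therefore within $2/N$ of $(\mu_x\phi_t)_t$ in total variation. Lemma 9 with $x=\rho\sin\tau$ gives
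$$\angle\big(\tilde p(-\gamma),\tilde p(\gamma)\big)\le r\arcsin\sqrt{7/M}\le\sqrt{18\,r^2/M}.$$

By Lemma 8, the rounded rule has conditional Brier score at least $c(1-c)(1-18r^2/M)-2/N$. Undoing the rounding costs at most $1/N$. The gain is thus at most $4.5\,r^2/M+3/M\le8r^2/M$. ∎

*Proof of the lower bound.* Put $Z=m^{-1/2}\sum_jS_j$ and $R=8\sqrt M$. Let $k$ be the largest odd integer not exceeding $\min(r,\sqrt M)$, so that $k\ge\min(r,\sqrt M)/3$.

Let $T$ be the signed Chebyshev polynomial of degree $k$ with $T(\sin x)=\sin kx$, and put $g(x)=T(x)\mathbf 1_{|x|\le1}$. Draw $B=\pm1$ with mean $g(Z/R)$, and output $F=P(Y=1\mid C,B)$.

*Calibration.* If $M=m$, then $|Z|\le R$ always, and $B$ is a synthetic attribute. Otherwise $\varepsilon=e^{-M}$. In any completion, the calibration error is at most
$$\sum_{c,b}\big|P'(Y=1,c,b)-P(Y=1,c,b)\big|\le\mathbb E\,|T-g|(Z/R).$$
Here the polynomial part cancels by Lemma 4, and we used $|P'(1,c,s)-P(1,c,s)|\le P(c,s)$.

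For $|Z|>R$ we have $|T(Z/R)|\le(2|Z|/R)^k\le e^{|Z|}$. Hoeffding's lemma gives $\mathbb Ee^{\lambda|Z|}\le2e^{\lambda+\lambda^2/2}$ for $\lambda\ge0$. Taking $\lambda=R-1$ and using $R\ge8$,
$$\mathbb E\,|T-g|(Z/R)\le\mathbb Ee^{|Z|+(R-2)(|Z|-R)}\le2e^{-R^2/2+2R}\le2e^{-16M}\le\varepsilon .$$

*Gain.* For $0\le x\le1$,
$$kx\ge\sin(k\arcsin x)\ge kx-\pi^2k^2x^2/8 .$$
Since $g$ is odd and vanishes outside $[-1,1]$, it follows that $|g(x)-kx|\le2k^2x^2$ for all real $x$.

Given $Y=1$, the variable $Z$ has mean $1$ and second moment at most $2$. With $a=k/R\le1/8$, we obtain
$$\kappa:=\mathbb E[B\mid Y=1]\ge a-4a^2\ge a/2 .$$
By symmetry $\mathbb E[B\mid Y=0]=-\kappa$, so ${\rm Cov}(Y,B\mid C=c)=2c(1-c)\kappa\ge\beta\kappa$. By Cauchy–Schwarz, the gain satisfies
$$\mathbb E\,{\rm Var}(F\mid C)\ge\beta^2\kappa^2\ge\frac{\beta^2}{2304}\min\Big\{1,\frac{r^2}M\Big\}.\qquad∎$$

## 6 Contraindications

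The limits above should not be applied in the following situations.

1. **Only accuracy matters.** In the model of Theorem 13, consider the prediction $C+C(1-C)(Z-\mathbb E[Z\mid C])$. It gains at least $2\,\mathbb E[C^2(1-C)^2]$, because ${\rm Cov}(Y,Z\mid C)=2C(1-C)$ and ${\rm Var}(Z\mid C)\le2$. It lies in $V_1$ for each $c$, so it gains the same in every completion, and clipping it to $[0,1]$ only helps. The limit in Theorem 13 is thus a cost of guaranteeing calibration.

2. **The attributes are conditionally dependent and $r\ge2$.** Synthetic attributes can then gain far more than a quadratic factor, as the next example shows. It uses the forrelation polynomial of Aaronson (2010).

**Example 14.** Let $n=4^d$ and $H_{ab}=(-1)^{a\cdot b}$ for $a,b\in\mathbb F_2^{2d}$. The vector $x^0_a=(-1)^{a_1a_2+\dots+a_{2d-1}a_{2d}}$ satisfies $Hx^0=\sqrt n\,x^0$. Draw a sign $\sigma$ and a vector $\xi$ uniformly, independently of each other and of $(Y,C)$. Put
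$$X_a=\sigma(-1)^{\xi\cdot a}x_a^0,\qquad X'=(2Y-1)HX/\sqrt n .$$
Then $S=(X,X')$ consists of $m=2n$ signs. Given $Y$, they have mean zero and pairwise correlations $0$ or $\pm n^{-1/2}$. By Lemma 8, URC on any pair leaves a Brier score of at least $(1-2/m){\rm Br}(C)$.

However, the quadratic $n^{-3/2}x'^{\top}Hx$ is bounded by $1$ on the cube and equals $2Y-1$ at $S$. Hence ${\rm Br}_2^*(0)=0$. Replacing $S$ by a uniform vector with probability $\delta$ gives an example with full support and ${\rm Br}_2^*(0)\le\delta$.

Our constructions are randomized and use exact population quantities. We have not determined the optimum for deterministic rules, for finite field samples or for more than two classes.

## 7 Summary

When consistency is known only for intersections of order $r$, two facts govern recalibration with guaranteed calibration:

- URC remains valid on every synthetic attribute whose level probabilities have degree at most $r$. Under full support, no certified rule does better than these.
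- Under full support and conditional independence, the Brier score can shrink at most by the factor $\cos^2\Theta$, where $\Theta\le\pi/2$ is the sum of the $r$ largest angles. Many weak, identically distributed attributes without rare levels attain this factor asymptotically.

In that regime, the order of consistency needed for a constant-factor improvement falls from about $\theta^{-2}$ to about $\theta^{-1}$, and exact certification permits no further reduction.
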